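# A Short Proof of Near-Optimal Regret for Differentially Private Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Wang (2023) showed that their algorithm DP-UCBVI has minimax optimal regret, up to lower order terms, when it sees only privatized counts. Their proof uses fifteen lemmas and a joint induction on optimism and state-wise regret. We give a proof for the same algorithm with five short lemmas, whose only outside ingredient is Bernstein's inequality. It yields regret $\widetilde O(\sqrt{SAH^2T}+S^2AH^2(E+H))$, the bound reached by the original proof, with the same powers of the logarithm. Here $S$ and $A$ count states and actions, $H$ is the horizon, $T$ is the number of steps, and $E$ bounds the error of the private counts. The same argument shows that the most complicated term of the bonus can be deleted, which improves $E+H$ to $E$.

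## 1 Introduction

In medicine and recommendation, a reinforcement learning agent learns from trajectories that belong to individual people. This has led to regret minimization under joint differential privacy (JDP; Vietri et al., 2020) and local differential privacy (LDP; Garcelon et al., 2021). Chowdhury and Zhou (2022) treat both through a *Privatizer*, which supplies noisy counts to the learner. In this framework, Qiao and Wang (2023), cited below as [QW], obtained the optimal leading term $\sqrt{SAH^2T}$ with DP-UCBVI.

Their proof follows Azar et al. (2017) and inherits its main complication. Optimism is derived from a convergence rate of the value estimate at every state. That rate comes from a regret bound for each state, which in turn needs optimism. We show that these steps can be separated without changing the algorithm.

| Step | Proof in [QW] | This proof |
|---|---|---|
| Optimism | Joint induction with state-wise regret | Completing a square |
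| Regret bounds needed | One overall, and one for each $(h,s)$ | One |
| Early episodes | Two notions of typical episode | No such split |
| Error propagation | Recursion with factor $1+1/H$ | Plain telescoping |
| Sums of variances | An imported lemma and two comparison lemmas | One deterministic lemma |
| Tail bounds quoted | Hoeffding, Bernstein, empirical Bernstein, $\ell_1$ deviation, Azuma, Freedman | Bernstein |

*Table 1: The two analyses of DP-UCBVI.*

**Our contributions.**

- We give a short, self-contained proof of the main theorem of [QW], keeping their bonus and its constants (Theorem 4.1).
- We show that the last term of the bonus is unnecessary. Deleting it removes an additive $S^2AH^3$ from the regret.
- We make explicit two provisos that appear in the proof of [QW] but not in their statement, and show that neither can be omitted (Proposition 4.2).

### 1.1 Related work

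We know of no other proof of this theorem for DP-UCBVI. The closest result is that of Qiao and Wang (2024), who obtain the same rate as a special case of private self-play. Their algorithm is different: it maintains both upper and lower value estimates and uses a different bonus. Richard (2026) improves the LDP regret for time-homogeneous MDPs with another privacy mechanism.

Without privacy, Drago et al. (2025) sharpen the constants in the analysis of Azar et al. (2017). Zhang et al. (2021), Lee and Oh (2025) and Zamir et al. (2026) reach the minimax rate with redesigned bonuses and exact counts.

### 1.2 A remark on technical novelty

The individual tools come from the non-private literature.

- Lemma B.1 is a form of the monotonicity argument of Zhang et al. (2021).
- Bounding the total variance of the value error in terms of the Bellman errors also goes back to that paper. Self-bounding versions appear in Chen et al. (2021) and Zhou et al. (2023). Lee and Oh (2025) telescope the variance of $V^\star$ along the learner's policy.
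- Summing Bellman surpluses against occupancy measures follows Zanette and Brunskill (2019) and Simchowitz and Jamieson (2019).
- Comparisons of true and estimated variances within a factor of two appear in Ménard et al. (2021).

What we add is the observation that the bonus term introduced in [QW] to cover privacy noise is already large enough for the monotonicity argument. We also compare the private kernel directly with the true one. The noise is then handled in a single lemma, and the non-private empirical kernel never appears.

## 2 Notations and Problem Setup

Logarithms are natural, and $\widetilde O$ hides logarithmic factors. For a distribution $p$ and a function $f$ on the states, write
$$pf=\sum_{s'}p(s')f(s'),\qquad \|f\|_p=\sqrt{p(f^2)},\qquad \sigma_p(f)=\|f-pf\|_p=\min_{c\in\mathbb R}\|f-c\|_p .$$
The standard deviation $\sigma_p$ satisfies the triangle inequality.

The MDP has $S$ states, $A$ actions and horizon $H$. Playing $a$ in state $s$ at step $h$ gives a random reward in $[0,1]$ with mean $r_h(s,a)$, and a next state drawn from $P_h(\cdot|s,a)$. The value of a policy $\pi$ is $V^\pi_h$, and the optimal values are $V^\star_h$ and $Q^\star_h$. All of these lie in $[0,H]$ and vanish at step $H+1$.

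In episode $k$, the learner runs a policy $\pi_k=(\pi^k_h)_h$ from an initial state $s^k_1$. We set $T=KH$ and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^\star_1(s^k_1)-V^{\pi_k}_1(s^k_1)\big].$$

## 3 Algorithm

This section recalls DP-UCBVI from [QW]. Let $N^k_h(s)$, $N^k_h(s,a)$ and $N^k_h(s,a,s')$ count the visits and transitions at step $h$ before episode $k$. Let $R^k_h(s,a)$ be the reward collected on those visits to $(s,a)$. The learner sees only private versions, marked with a tilde.

**Assumption 3.1 (Private counts).** For privacy budget $\epsilon>0$ and failure probability $\beta\in(0,1)$, there is a bound $E=E_{\epsilon,\beta}$ such that the following hold for all $(k,h,s,a,s')$ simultaneously, with probability at least $1-\beta/3$.

1. Each of $\widetilde N^k_h(s,a,s')$, $\widetilde N^k_h(s,a)$ and $\widetilde R^k_h(s,a)$ is within $E$ of its true value.
2. $\widetilde N^k_h(s,a,s')>0$ and $\widetilde N^k_h(s,a)=\sum_{s'}\widetilde N^k_h(s,a,s')\ge N^k_h(s,a)$.

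Put $\iota=\log(30HSAT/\beta)$ and $\widetilde N^k_h(s)=\sum_a\widetilde N^k_h(s,a)$, and define
$$m^k_h(s)=\min\left\{H^2,\ \frac{10^6H^3SA\iota^2}{\widetilde N^k_h(s)}+\frac{10^6H^4S^4A^2(E^2+H^2)\iota^4}{\widetilde N^k_h(s)^2}\right\}.\tag{1}$$

**Algorithm 1 (DP-UCBVI).** Start from $\widetilde Q^0_h\equiv H$. In episode $k$, set $\widetilde V^k_{H+1}\equiv0$, and do the following for $h=H,\dots,1$ and all $(s,a)$.

1. Let $n=\widetilde N^k_h(s,a)$ and $q=\widetilde N^k_h(s,a,\cdot)/n$. Let $\tilde r$ be $\widetilde R^k_h(s,a)/n$ clipped to $[0,1]$.
2. Compute the bonus
$$b=2\sigma_q(\widetilde V^k_{h+1})\sqrt{\frac\iota n}+\sqrt{\frac{2\iota}n}+\frac{20HSE\iota}n+4\sqrt{\frac{\iota\cdot q\,m^k_{h+1}}n}.\tag{2}$$
3. Set $\widetilde Q^k_h(s,a)=\min\{\widetilde Q^{k-1}_h(s,a),\ H,\ \tilde r+q\widetilde V^k_{h+1}+b\}$.
4. Set $\widetilde V^k_h(s)=\max_a\widetilde Q^k_h(s,a)$, and let $\pi^k_h(s)$ be any maximizer.

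Then run $\pi_k$ and obtain new counts from the Privatizer.

We fix two boundary conventions. The counts in episode 1 are initialized to zero in [QW], and we read a zero count as giving an infinite bonus. There are no counts at step $H+1$, so $m^k_{H+1}$ may be any function with values in $[0,H^2]$.

## 4 Main results

The number $E$ is only an upper bound, so every Privatizer satisfying Assumption 3.1 satisfies it with some $E\ge1/3$. We normalize the input of the algorithm in this way.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds. Take any $\epsilon>0$, any $\beta\in(0,1)$, and any Privatizer satisfying Assumption 3.1, with its bound normalized to $E\ge1/3$. With probability at least $1-\beta$, DP-UCBVI satisfies
$$\mathrm{Regret}(K)\le C\left(\sqrt{SAH^2T}\,\iota+S^2AH^2(E+H)\,\iota^2\right).\tag{3}$$
If the last term of (2) is deleted, then (3) holds with $E$ in place of $E+H$.

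Up to the constant $C$, inequality (3) is the bound that [QW] prove for their main theorem (see their Lemma C.9). Their Theorem 4.1 displays it as $\widetilde O(\sqrt{SAH^2T}+S^2AH^2E)$, which leaves two provisos implicit.

- The term $S^2AH^3$ in the last line of their proof is dropped. This is harmless when $E$ is at least of order $H$.
- Their proof needs $E>1/3$, since the last step of their Lemma B.4 uses $2E+2\iota/3\le2E\iota$.

Both provisos reflect the actual behavior of the algorithm. The next result is proved in Appendix C and plays no part in the proof of Theorem 4.1.

**Proposition 4.2.** Let $\beta=1/4$. For suitable MDPs and tie-breaking, DP-UCBVI behaves as follows.

1. With $S=1$, $A=2$, $K=H^2$ and any $E\le H$, its regret is at least $H^2\lfloor3H/4\rfloor$ with probability at least $1-\beta/3$. Here $\sqrt{SAH^2T}+S^2AH^2E=O(H^{5/2}+H^2E)$.
2. There is a Privatizer satisfying Assumption 3.1 with $E=1/K$ for which the conclusion of Theorem 4.1 fails, if the algorithm is run with this value of $E$ and $K$ is large.

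## 5 Choice of Privatizers

Theorem 4.1 does not depend on how the counts are produced. To specialize it, we may use the two constructions of [QW, Lemmas 5.1 and 5.6]. Their Central Privatizer gives $\epsilon$-JDP and satisfies Assumption 3.1 with $E=\widetilde O(H/\epsilon)$. Their Local Privatizer gives $\epsilon$-LDP and satisfies it with $E=\widetilde O(H\sqrt K/\epsilon)$. For $\epsilon=O(1)$, inequality (3) therefore recovers their two bounds
$$\widetilde O\big(\sqrt{SAH^2T}+S^2AH^3/\epsilon\big)\qquad\text{and}\qquad\widetilde O\big(\sqrt{SAH^2T}+S^2A\sqrt{H^5T}/\epsilon\big).$$

## 6 Proof Sketch

The complete proof is in Appendices A and B. Write $W=\widetilde V-V^\star$.

**Optimism.** Using $\widetilde V$ instead of $V^\star$ in the variance bonus loses at most $2\sigma_q(W)\sqrt{\iota/n}$. When $0\le W\le H$, this loss is at most $qW+H\iota/n$. The Bellman update itself gains $qW$, and the third term of (2) pays for $H\iota/n$. No convergence rate for $W$ is needed.

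**Regret.** By optimism, the regret is at most $G$, the total expected amount by which $\widetilde V$ exceeds its true Bellman update. Telescoping bounds the total variance of $V^\star$ by $H^2K$, and that of $W$ by $2HG$. Leaving aside logarithms and the last term of (2), Cauchy–Schwarz gives
$$G\lesssim\sqrt{HSA\,(H^2K+HSG)}+S^2AH^2E,$$
and we solve for $G$. The last term of (2) adds only an explicit sum over visit counts.

## 7 Conclusion

The guarantee of DP-UCBVI follows from a one-step proof of optimism and one self-bounding inequality. The correction term inherited from UCBVI is not needed for optimism, and it is the only source of the additive $S^2AH^3$ in (3).

## Appendix A. Properties of private estimations

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. If $X_1,\dots,X_j$ are i.i.d. with mean zero, variance at most $v$ and $|X_i|\le c$, then for $t>0$,
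$$\mathbb P\Big(\Big|\sum_iX_i\Big|>\sqrt{2jvt}+ct/3\Big)\le2e^{-t}.$$

For a tuple $(k,h,s,a)$, let $n,q,\tilde r,b$ be as in Algorithm 1, and write
$$N=N^k_h(s,a),\qquad p=P_h(\cdot|s,a),\qquad r=r_h(s,a),\qquad x=\sqrt{\iota/n},\qquad z=HSE\,x^2 .$$
Let $W^k_h=\widetilde V^k_h-V^\star_h$. When written without indices, $V^\star,\widetilde V,W,m$ refer to step $h+1$ of episode $k$. We use $\iota\ge3$, $E\ge1/3$ and $N\le n$ without further comment.

**Lemma A.1.** With probability at least $1-\beta/3-\beta/5$, the conditions of Assumption 3.1 hold, and so do the following, for all tuples with $n>0$ and all functions $f$ with values in $[0,H]$.

- (i) $|\tilde r-r|+|(q-p)V^\star|\le\sqrt2\,x\,(1+\sigma_p(V^\star))+3z$.
- (ii) $|(q-p)f|\le2\sqrt S\,x\,\sigma_p(f)+3z$.
- (iii) $x\|f\|_p\le\sqrt2\,x\|f\|_q+8z$ and $x\sigma_p(f)\le\sqrt2\,x\sigma_q(f)+8z$. Both also hold with $p$ and $q$ exchanged.

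*Proof.* The outcomes of the successive visits to $(h,s,a)$ can be drawn in advance as an i.i.d. sequence. Apply Bernstein's inequality to its first $j$ terms, for each $j\le K$. Take $t=\iota$ for the reward and for $V^\star$, and $t=2\iota$ for the indicator of each next state. The total failure probability is at most $SAT(4e^{-\iota}+2Se^{-2\iota})\le\beta/5$. Outside this event, with $u=V^\star-pV^\star$, all tuples satisfy
$$\begin{aligned}
|R^k_h(s,a)-Nr|&\le\sqrt{2N\iota}+\iota/3,\\
\Big|\sum_{s'}N^k_h(s,a,s')u(s')\Big|&\le\sigma_p(V^\star)\sqrt{2N\iota}+H\iota/3,\\
|N^k_h(s,a,s')-Np(s')|&\le2\sqrt{Np(s')\iota}+2\iota/3.
\end{aligned}$$

Now replace the true counts on the left by the private ones. Under Assumption 3.1, this changes the three left sides by at most $2E$, $HSE$ and $2E$. They become $|\widetilde R^k_h(s,a)-nr|$, $n|(q-p)V^\star|$ and $n|q(s')-p(s')|$. The first of these is at least $n|\tilde r-r|$, because clipping can only reduce the error.

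Adding the first two bounds and dividing by $n$ gives (i), since $\iota/3+H\iota/3+2E+HSE\le3HSE\iota$. The third bound gives
$$|q(s')-p(s')|\le2x\sqrt{p(s')}+3Ex^2.\tag{4}$$

For (ii), write $(q-p)f=(q-p)(f-pf)$ and apply (4). By Cauchy–Schwarz, $\sum_{s'}\sqrt{p(s')}\,|f(s')-pf|\le\sqrt S\,\sigma_p(f)$. The second term of (4) contributes at most $3z$.

For (iii), AM–GM bounds the right side of (4) by $p(s')/2+9Ex^2$. Hence, coordinatewise,
$$p\le2q+18Ex^2\qquad\text{and}\qquad q\le2p+18Ex^2.$$
For any function $u$ with $|u|\le H$, the first inequality gives
$$x^2\|u\|_p^2\le2x^2\|u\|_q^2+18H^2SEx^4\le2x^2\|u\|_q^2+64z^2.$$
Take square roots, with $u=f$ and with $u=f-qf$, and use $\sigma_p(f)\le\|f-qf\|_p$. The second inequality gives the exchanged statements in the same way. ∎

## Appendix B. Proof of Theorem 4.1

Except in Lemma B.4, we work on the event of Lemma A.1. In the notation above, the bonus is
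$$b=2x\sigma_q(\widetilde V)+\sqrt2\,x+20z+4x\|\sqrt m\|_q .$$
Until the last step we use only $0\le m\le H^2$. The argument therefore also covers the variant with $m\equiv0$.

### B.1 Proof of optimism

**Lemma B.1.** For all $k$ and $h$, we have $\widetilde Q^k_h\ge Q^\star_h$, and hence $0\le W^k_h\le H$.

*Proof.* Use induction on $k$ and, within an episode, backward induction on $h$. The first two entries of the minimum defining $\widetilde Q^k_h(s,a)$ are at least $Q^\star_h(s,a)=r+pV^\star$. It remains to check the third entry when $n>0$. By Lemma A.1(i) and (iii),
$$|\tilde r-r|+|(q-p)V^\star|\le\sqrt2\,x+2x\sigma_q(V^\star)+15z.$$
The induction hypothesis gives $0\le W\le H$, so
$$\sigma_q(V^\star)-\sigma_q(\widetilde V)\le\sigma_q(W)\le\|W\|_q\le\sqrt{H\,qW}.$$
Dropping the last term of $b$ and using $5z\ge Hx^2$, we obtain
$$\begin{aligned}
\tilde r+q\widetilde V+b-(r+pV^\star)&\ge qW+2x\sigma_q(\widetilde V)-2x\sigma_q(V^\star)+5z\\
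&\ge qW-2x\sqrt{H\,qW}+Hx^2=\big(\sqrt{qW}-x\sqrt H\big)^2\ge0.\qquad∎
\end{aligned}$$

### B.2 Error decomposition

From now on the action is always $a=\pi^k_h(s)$, so every quantity is a function of $(k,h,s)$. Let $d^k_h(s)$ be the probability that $\pi_k$, started at $s^k_1$, is in state $s$ at step $h$. Define
$$\langle f\rangle=\sum_{k=1}^K\sum_{h=1}^H\sum_sd^k_h(s)f^k_h(s).$$
On every realization, this is a sum with nonnegative weights of total mass $HK$.

Define the *surplus* $g$ and its total $G$ by
$$g=\max\{0,\ \widetilde V^k_h(s)-r-p\widetilde V\}\in[0,H],\qquad G=\langle g\rangle .$$
The Bellman equation for $\pi_k$ gives $(\widetilde V^k_h-V^{\pi_k}_h)(s)\le g+p(\widetilde V^k_{h+1}-V^{\pi_k}_{h+1})$. Unrolling this over $h$ and using optimism,
$$\mathrm{Regret}(K)\le\sum_k(\widetilde V^k_1-V^{\pi_k}_1)(s^k_1)\le G.\tag{5}$$

**Lemma B.2.** Let $w=\iota/\max\{N,1\}$ and $v=1+\sigma_p^2(V^\star)+S\sigma_p^2(W)+pm$. Then
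$$g\le12\sqrt{wv}+74HSE\,w.$$

*Proof.* If $N=0$, then $g\le H\le HSEw$. Otherwise $x^2\le w$. Since $\widetilde V^k_h(s)\le\tilde r+q\widetilde V+b$,
$$g\le|\tilde r-r|+|(q-p)V^\star|+|(q-p)W|+b.$$
Lemma A.1(iii), applied to $\widetilde V=V^\star+W$ and to $\sqrt m$, gives
$$b\le2\sqrt2\,x\big(\sigma_p(V^\star)+\sigma_p(W)\big)+\sqrt2\,x+4\sqrt2\,x\sqrt{pm}+68z.$$
Adding Lemma A.1(i), and Lemma A.1(ii) with $f=W$, we get
$$g\le6x\big(1+\sigma_p(V^\star)+\sqrt S\,\sigma_p(W)+\sqrt{pm}\big)+74z\le12x\sqrt v+74z.\qquad∎$$

### B.3 Upper bounds of variance

**Lemma B.3.** We have $\langle\sigma_p^2(V^\star)\rangle\le H^2K$ and $\langle\sigma_p^2(W)\rangle\le2HG$.

*Proof.* Fix $k$. Suppose that $f_1,\dots,f_{H+1}$ take values in $[0,H]$ and satisfy $f_h(s)\le pf_{h+1}+c_h(s)$ with $c_h\ge0$. Then $f_h(s)^2-(pf_{h+1})^2\le2Hc_h(s)$, that is,
$$\sigma_p^2(f_{h+1})\le p(f_{h+1}^2)-f_h(s)^2+2Hc_h(s).$$
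Multiply by $d^k_h(s)$ and sum over $s$ and $h$. The squares telescope, leaving
$$\sum_{h,s}d^k_h(s)\,\sigma_p^2(f_{h+1})\le\max_sf_{H+1}(s)^2+2H\sum_{h,s}d^k_h(s)\,c_h(s).$$
Because $V^\star_h(s)\ge r+pV^\star\ge pV^\star$, the hypothesis holds in the following two cases:

- $f_h=H-V^\star_h$, with $c_h=0$ and $f_{H+1}=H$;
- $f_h=W^k_h$, with $c_h=g$ and $f_{H+1}=0$.

Summing over $k$ proves the two claims. ∎

### B.4 Upper bound of regret

**Lemma B.4.** Fix $\varphi:\{0,1,\dots\}\to[0,1]$ and let $\Phi=\sum_{j<K}\varphi(j)$. Each of the following holds with probability at least $1-e^{-\iota}$:
$$\langle\varphi(N^k_h(s,a))\rangle\le2HSA\,\Phi+2H\iota,\qquad\langle\varphi(N^k_h(s))\rangle\le2HS\,\Phi+2H\iota.$$

*Proof.* Let $X_k=\frac1H\sum_h\varphi(N^k_h(s^k_h,a^k_h))\in[0,1]$, computed on the actual trajectory of episode $k$. Let $\mu_k$ be its conditional mean given the past, including $\pi_k$ and $s^k_1$. The first left side equals $H\sum_k\mu_k$.

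Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-X_k}$ is at most $e^{-\mu_k/2}$. Hence $\mathbb E\exp\sum_k(\mu_k/2-X_k)\le1$. By Markov's inequality, $\sum_k\mu_k\le2\sum_kX_k+2\iota$ with probability at least $1-e^{-\iota}$.

The successive visits to each $(h,s,a)$ contribute $\varphi(0),\varphi(1),\dots$, so $H\sum_kX_k\le HSA\,\Phi$. This proves the first claim. For the second, count visits to $(h,s)$ instead. ∎

*Proof of Theorem 4.1.* We use Lemma A.1 once and Lemma B.4 twice. The total failure probability is at most $\beta/3+\beta/5+2e^{-\iota}<\beta$. Put $\Lambda=HSA\iota^2$ and $M=\langle pm\rangle$.

**Solving for $G$.** Apply Lemma B.4 to $\varphi(j)=1/\max\{j,1\}$, for which $\Phi\le2+\log K\le\iota$. This gives $\langle w\rangle\le4\Lambda$. Lemma B.3 gives $\langle v\rangle\le2H^2K+M+2HSG$. By Lemma B.2 and Cauchy–Schwarz,
$$G\le12\sqrt{\langle w\rangle\langle v\rangle}+74HSE\langle w\rangle\le24\sqrt{\Lambda(2H^2K+M)}+24\sqrt{2HS\Lambda G}+296HSE\Lambda.$$
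The middle term is at most $G/2+576HS\Lambda$. Since $E\ge1/3$, it follows that
$$G=O\Big(\sqrt{\Lambda H^2K}+HSE\Lambda+\sqrt{\Lambda M}\Big).\tag{6}$$
The first two terms are $\sqrt{SAH^2T}\,\iota$ and $S^2AH^2E\iota^2$. Together with (5), this proves the theorem for the variant $m\equiv0$.

**The last term of the bonus.** Now let $m$ be given by (1). Put $J=10^6S(E+H)\Lambda$ and $\psi(j)=\min\{1,J^2/j^2\}$, with $\psi(0)=1$. For $h\le H$ and $t=HJ/N^k_h(s)$, the two fractions in (1) sum to at most $t+10^{-6}t^2\le1+t^2$. Hence
$$m^k_h(s)\le1+H^2\psi(N^k_h(s)),$$
which also holds when $N^k_h(s)=0$.

We have $\sum_{j\ge0}\psi(j)\le1+\int_0^\infty\psi=1+2J$, so Lemma B.4 gives $\langle\psi(N^k_h(s))\rangle\le8HSJ$. Averaging $pm^k_{h+1}$ under $d^k_h$ is the same as averaging $m^k_{h+1}$ under $d^k_{h+1}$, and step $H+1$ contributes at most $H^2K$ in total. Therefore
$$M\le2H^2K+8H^3SJ.$$
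Finally, $\Lambda H^3SJ=10^6H^3S^2(E+H)\Lambda^2\le\big(10^3HS(E+H)\Lambda\big)^2$, so
$$\sqrt{\Lambda M}=O\Big(\sqrt{\Lambda H^2K}+HS(E+H)\Lambda\Big).$$
Substituting this into (6) and using (5) gives (3). ∎

## Appendix C. Proof of Proposition 4.2

**Part 1.** Take one state and two actions with rewards $0$ and $1$. Break ties toward the action with reward $0$. Under Assumption 3.1, all private visit counts are at most $K+2E\le3H^2$. For $h<H$, this gives $m^k_{h+1}=H^2$ and $b\ge4\sqrt{\iota/3}\ge4$.

By induction, $\widetilde Q^k_h\ge\min\{H,4(H-h)\}$ for both actions. Both therefore have value $H$ at every step $h\le3H/4$. The learner loses $1$ at each such step, in each of the $H^2$ episodes. ∎

**Part 2.** Let $K\to\infty$ with $H=\lceil\log K\rceil$, so that $\iota=O(H)$. Take absorbing states $u_0,u_{1/4},u_1$, where $u_c$ pays reward $c$ under both actions. A fourth state $y$ pays $0$. From $y$, action 1 leads to $u_0$ or $u_1$ with equal probability, and action 2 leads to $u_{1/4}$.

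Episodes start at $y$ with probability $K^{-1/3}$, and at $u_0$ otherwise. Ties favor action 1. The Privatizer adds $E/4$ to every transition count and reports rewards exactly.

With probability $1-o(1)$, the first $K_0=\lceil K^{1/4}\rceil$ episodes all start at $u_0$. In these episodes, (2) gives
$$\widetilde V^k_h(u_0)-\widetilde V^k_{h+1}(u_0)\le O(H\iota)\big/\sqrt{\max\{N,1\}}.$$
Sum over $h\ge2$ and $k\le K_0$, and recall that $\widetilde V^k$ is nonincreasing in $k$. For all $k>K_0$, we get $\widetilde V^k_2(u_0)=\widetilde O(K^{-1/8})$. Also, (1) gives $m^k_2(u_0)=\widetilde O(K^{-1/4})$.

At the first visit to $y$, both actions have value $H$, so action 1 is played. With probability $1/2$ it leads to $u_0$. In the next episode, $q$ then has mass at most $E$ outside $u_0$. From that episode on,
$$\widetilde Q^k_1(y,1)\le\sqrt{2\iota}+o(1)<(H-1)/4.$$

After action 2, all rewards and transitions are deterministic. Each update along that path has error at most $(H+1)E/n$, which the third term of (2) covers. Hence $\widetilde Q^k_1(y,2)\ge(H-1)/4$ for all $k$, and action 1 is never played at $y$ again.

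With probability $1-o(1)$, there are $(1+o(1))K^{2/3}$ later visits to $y$, and each costs $(H-1)/4$. So the regret exceeds $K^{2/3}$ with probability at least $1/2-o(1)>\beta$, while the right side of (3) is $\widetilde O(\sqrt K)$. ∎
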